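\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\mathtt{d}}
\newcommand{\Ball}{\mathtt{Ball}}
\newcommand{\opt}{\mathtt{opt}}

\begin{document}

\title{Doubling Dimension with Outliers: A Constant-Factor Approximation and Fast Coresets for $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study metrics in which $n-z$ unknown inliers have doubling dimension $\rho$ and the other $z$ points are arbitrary. Previous algorithms for finding a low-dimensional part of such a metric relax both the dimension and the number of outliers. We show that the second relaxation is unnecessary. A deterministic greedy algorithm, which is not given $\rho$, removes at most $z$ points in $O(n^2\log^2 n)$ time and leaves a set of doubling dimension $O(\rho)$. For constant $\rho$ we also determine the time complexity of the problem up to logarithmic factors: if $t\geq 0$ extra points may be removed, then $2^{O(\rho)}\tilde O(n+z^2/(t+1))$ time suffices, and $\Omega(z^2/(t+1))$ distance queries are necessary. Within the same time, which does not depend on $k$, $\mu$ or the spread, we build a $\mu$-coreset of size $z+t+k\cdot O(1/\mu)^\rho$ for $k$-center clustering with $z$ outliers (the term $z$ becomes $3z$ if $\rho$ is not given). This answers a question of Ding, Huang, Liu, Yu, and Wang.
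\end{abstract}

\section{Introduction}

Many algorithms for {\em clustering} are fast only on data of low intrinsic dimension. In a general metric this is usually measured by the {\em doubling dimension}. When it is constant, nets at all scales can be built in $O(n\log n)$ expected time~\citep{hm}, and they give approximations and coresets for $k$-center clustering. However, the doubling dimension is sensitive to outliers. Adding $z$ mutually equidistant points to any data set raises it to $\Omega(\log z)$.

For $k$-center clustering with outliers, \citet{ding} therefore assumed only that {\em the inliers} have a low doubling dimension $\rho$, and allowed an adversary to place the outliers. They obtained a small $\mu$-coreset in $\tilde O((2/\mu)^\rho kn)$ time. They also pointed out two difficulties of this model. The usual methods for estimating the dimension fail, because we do not know which points are the inliers. Moreover, their construction time is quadratic for large $k$, and they asked whether it can be improved in the manner of the fast net construction of \citet{hm}.

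Behind both difficulties is one basic problem, which we call {\em doubling dimension with outliers}: remove at most $z$ points so that the rest has the smallest possible doubling dimension. Denote this optimum by $\rho_z$. \citet{gk} introduced the problem, in the form where the dimension is given and the number of removed points is minimized. They showed that it is NP-hard and gave bi-criteria algorithms, the fastest of which run in near-linear time. In our notation, these remove $(1+\epsilon)z$ points and leave dimension $O(\rho_z+\log\frac1\epsilon)$. They delete whole sets of points that witness a high dimension, so these sets must be large if they are to contain few inliers. To respect the budget $z$ one needs $\epsilon<1/z$, and then the bound $O(\rho_z+\log z)$ is no better than removing nothing. Similarly, if only $\sqrt n$ points are inliers, the guarantee is empty for every $\epsilon$. So it is natural to ask whether $\rho_z$ can be approximated within a constant factor without removing extra points, and how much time this takes.

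\subsection{Our Contributions}

We answer these questions with three results. Throughout, $\tilde O$ hides a fixed power of $\log n$.

\textbf{(1)} We give a $45$-approximation for doubling dimension with outliers that removes \textbf{at most $z$ points} (Section~\ref{sec-greedy}). To our knowledge, it is the first constant-factor approximation for the problem. The algorithm is deterministic, handles all values of $z$ at once, and takes $O(n^2\log^2n)$ time however large the dimension is. It does not try to identify the inliers. It merges points from small scales to large scales, and whenever it discards inliers it keeps at least as many other points nearby.

\textbf{(2)} We determine the trade-off between the running time and the number $t$ of extra outliers. The same approximation ratio can be achieved in $2^{O(\rho_z)}\tilde O(n+\frac{z^2}{t+1})$ time (Section~\ref{sec-fast}). For constant $\rho_z$ this is $\tilde O(n+z^2)$ with no extra outliers and $\tilde O(n+z/\epsilon)$ with $\epsilon z$ of them. Every constant-factor approximation needs $\Omega(\frac{z^2}{t+1})$ distance queries, even when $\rho_z\le2$ (Section~\ref{sec-lower}).

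\textbf{(3)} Under the assumption of \citet{ding}, we build a coreset for $k$-center clustering with outliers in the same time (Section~\ref{sec-coreset}). With $t=z$, the construction takes $2^{O(\rho)}\tilde O(n)$ time for all $k$ and $\mu$, even if $\rho$ is not given. We also obtain an $O(1)$-approximate clustering with $k$ centers and $z+t$ outliers. For $t=\epsilon z$ with a fixed $\epsilon$, a near-linear coreset construction can also be assembled from the algorithms of \citet{gk} and \citet{hm}; the new part is the dependence on $t$, down to $t=0$. Table~\ref{tab} summarizes the bounds. We have not optimized the constants, and the constant in our term $O(1/\mu)^\rho$ is larger than that of \citet{ding}.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c}
\hline
\textbf{Dimension with outliers} & \textbf{Removed points; dimension} & \textbf{Time}\\\hline
\citet{gk} & $(1+\epsilon)z$;\ \ $O(\rho_z+\log\frac1\epsilon)$ & $(2^{\rho_z}/\epsilon)^{O(1)}\tilde O(n)$\\
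Corollary~\ref{cor-main} & $z$;\ \ $45\rho_z$ & $O(n^2\log^2n)$\\
Theorem~\ref{the-fast} & $z+t$;\ \ $45\rho_z$ & $2^{O(\rho_z)}\tilde O(n+\frac{z^2}{t+1})$\\\hline
\textbf{$\mu$-Coreset} & \textbf{Size} & \textbf{Time}\\\hline
\citet{ding}, $\rho$ given & $2z+\tilde O((2/\mu)^\rho k)$ & $\tilde O((2/\mu)^\rho kn)$\\
\citet{ding}, $\rho$ not given & $6z+\tilde O((4/\mu)^\rho k)$ & $\tilde O((4/\mu)^\rho kn)$\\
Theorem~\ref{the-coreset}, $\rho$ given & $z+t+k\cdot O(1/\mu)^\rho$ & $2^{O(\rho)}\tilde O(n+\frac{z^2}{t+1})$\\
Theorem~\ref{the-coreset}, $\rho$ not given & $3z+t+k\cdot O(1/\mu)^\rho$ & $2^{O(\rho)}\tilde O(n+\frac{z^2}{t+1})$\\\hline
\end{tabular}
\caption{Previous and new bounds. The integer $t$ can be chosen freely in $[0,z]$.}
\label{tab}
\end{table}

\subsection{Other Related Works}

\textbf{Clustering with outliers.} For $k$-center clustering with outliers in general metrics, \citet{ckmn} gave a greedy $3$-approximation and \citet{cgk} gave a $2$-approximation by linear programming. When the whole input is doubling, coresets were constructed by \citet{cpp} and \citet{dbm}; the latter have size $O(k/\mu^\rho+z)$ for constant $\rho$. \citet{driemel} studied clustering when either the clients or the candidate centers are doubling. In their setting, the low-dimensional part is known in advance.

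\textbf{Simplifying a metric.} \citet{gkk} reduce the doubling dimension by moving points instead of removing them, and obtain a bi-criteria approximation. Removing few points so that the rest embeds into a given host space was studied by \citet{sww} and \citet{cs}. These algorithms also exceed the optimal number of outliers.

\section{Preliminaries}

Let $(X,\dist)$ be a metric on $n\ge2$ distinct points, and let $0\le z<n$. A distance query takes $O(1)$ time. As in \citet{hm}, arithmetic, floor and logarithm operations take unit time. Logarithms are base $2$, and $\Ball(p,r)$ is the closed ball. A set is {\em $s$-separated} if its pairwise distances are greater than $s$.

\begin{definition}[Doubling Dimension with Outliers]
For $Y\subseteq X$, let $\dim(Y)$ be the least $\rho\geq1$ such that, for all $p\in Y$ and $r>0$, at most $2^\rho$ balls of radius $r$ centered in $Y$ suffice to cover $Y\cap\Ball(p,2r)$. We write $\rho_z=\min\{\dim(I)\mid I\subseteq X,\ |I|\ge n-z\}$.
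\end{definition}

We use only the following consequence of a low dimension. Unlike the dimension itself, it passes to subsets without any loss.

\begin{definition}[Sparse Set]
For $\rho\ge1$, a set $I$ is $\rho$-sparse if, for all $D\ge s>0$, every $s$-separated subset of $I$ with diameter at most $D$ has at most $(4D/s)^\rho$ points.
\end{definition}

\begin{claim}\label{cla-pack}
If $\dim(I)\le\rho$, then $I$ is $\rho$-sparse.
\end{claim}

This is the standard packing bound (see Appendix~\ref{app-pack}).

\begin{definition}[$k$-Center Clustering with Outliers; Coreset]
For a set $F\subseteq X$ of at most $k$ centers, let $\phi(X,F)$ be the $(z+1)$-th largest of the distances $\dist(p,F)$, $p\in X$. The goal is to minimize $\phi(X,F)$. We denote the optimum by $r_\opt$, and the $n-z$ points served by an optimal solution by $X_\opt$. For $\mu\in(0,1)$, a weighted set $E\subseteq X$ is a $\mu$-coreset if $\phi(E,F)\in(1\pm\mu)\phi(X,F)$ for every such $F$, where a point of weight $w$ counts as $w$ copies.
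\end{definition}

\textbf{Organization.} Section~\ref{sec-greedy} presents the greedy algorithm, and Section~\ref{sec-fast} speeds it up by random sampling. Section~\ref{sec-coreset} applies it to $k$-center clustering, and Section~\ref{sec-lower} proves the lower bound.

\section{A Greedy Algorithm with No Extra Outliers}
\label{sec-greedy}

Let $r_i=64^i$ for $i\in\mathbb Z$. At level $i$, Algorithm~\ref{alg-greedy} holds a set $N_i$ of {\em anchors}. Each anchor $v$ represents a {\em group} $Y_i(v)$ of nearby points and has weight $w_i(v)=|Y_i(v)|$. The groups of one level are disjoint. The weight of a set of anchors is the sum of their weights.

Each level has two steps. The {\em merging} step forms new groups from a bounded number of old ones. It follows the rule of \citet{ckmn}, which selects by a small ball and removes a larger one, but it counts only the heaviest anchors of each ball. Merging alone does not bound the dimension, since many groups with different parents may lie close together. The {\em thinning} step removes such crowds. Below, ``the $L$ heaviest'' means all of them when there are fewer than $L$, and ties are broken arbitrarily.

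\begin{algorithm}[h]
\caption{Greedy Merging and Thinning}\label{alg-greedy}
\textbf{Input:} A metric $(X,\dist)$ and an integer $L\ge1$.
\begin{enumerate}
\item Take $i_0$ such that $X$ is $6r_{i_0}$-separated. Let $N_{i_0}=X$ and $Y_{i_0}(p)=\{p\}$ for each $p$.
\item For $i=i_0+1,i_0+2,\dots$, until only one anchor remains:
\begin{enumerate}
\item \textbf{Merging.} Let $A=N_{i-1}$, with the weights $w_{i-1}$, and let $N_i'=\emptyset$. While $A\ne\emptyset$:
\begin{itemize}
\item The {\em core} of $v\in A$ consists of the $L$ heaviest anchors of $A\cap\Ball(v,r_i/2)$. Select $v\in A$ whose core is heaviest, and add it to $N_i'$.
\item Let $Y_i(v)$ be the union of the groups of the $2L$ heaviest anchors of $A\cap\Ball(v,r_i)$.
\item Remove all of $\Ball(v,r_i)$ from $A$.
\end{itemize}
\item \textbf{Thinning.} Let $N_i=\emptyset$. Scan $N_i'$ in non-increasing order of $w_i$, and add $v$ to $N_i$ if currently $|N_i\cap\Ball(v,6r_i)|<2L$.
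\end{enumerate}
\end{enumerate}
\textbf{Output} the group $Y$ of the last anchor.
\end{algorithm}

\begin{theorem}\label{the-greedy}
Algorithm~\ref{alg-greedy} runs in $O(n^2\log n)$ time and returns a set $Y$ with $\dim(Y)\le3\log(2L)$. If $L\ge2^{13\rho}$, then $|Y|\ge|I|$ for every $\rho$-sparse set $I\subseteq X$.
\end{theorem}

Run the algorithm with $L=2^j$ for $j=0,\dots,\lceil\log n\rceil$; the last run discards nothing. Given $z$, take the smallest $j$ with $|Y|\ge n-z$. Claim~\ref{cla-pack} and Theorem~\ref{the-greedy} give $j\le\lceil13\rho_z\rceil$, so
\begin{equation}\label{for-45}
\dim(Y)\le3(j+1)\le39\rho_z+6\le45\rho_z .
\end{equation}

\begin{corollary}\label{cor-main}
In $O(n^2\log^2n)$ deterministic time we can find, for every $z$, a set $Y$ with $|Y|\ge n-z$ and a number $\hat\rho$ with $\rho_z\le\dim(Y)\le\hat\rho\le45\rho_z$.
\end{corollary}

We prove Theorem~\ref{the-greedy} through two lemmas. We extend the run to all $i\in\mathbb Z$ by leaving the anchors and groups unchanged below $i_0$ and above the last level. At every level, $N_i$ is $r_i$-separated. By induction, $Y_i(v)\subseteq\Ball(v,2r_i)$.

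\begin{lemma}\label{lem-dim}
If $S\subseteq Y$ has diameter at most $2r_i$ and $j\le i$, then $S$ is covered by at most $(2L)^{i-j+1}$ sets of diameter at most $4r_j$. Consequently, $\dim(Y)\le3\log(2L)$.
\end{lemma}
\begin{proof}
The groups of $N_i$ cover $Y$. The anchors of those that meet $S$ have pairwise distances at most $6r_i$. Applying the thinning rule to the last of them that entered $N_i$, we see that there are at most $2L$. Each of these groups is a union of at most $(2L)^{i-j}$ groups of level $j$. This proves the first statement.

Now let $S$ be a ball of $Y$ with radius $s\in(r_{i-1},r_i]$, and take $j=i-2$. Then $S$ splits into at most $(2L)^3$ parts of diameter at most $4r_{i-2}<s/2$. Each part lies in the ball of radius $s/2$ around any of its points.
\end{proof}

Fix a $\rho$-sparse set $I$. For the analysis, let $I_i=I$ for $i\le i_0$, and let $I_i$ be a maximal $(r_i/8)$-separated subset of $I_{i-1}$ for $i>i_0$. Every $y\in I_{i-1}$ has a parent $\pi(y)\in I_i$ with $\dist(y,\pi(y))\le r_i/8$. The next lemma is the key to our result. It says that the full weight $|I|$ can always be collected with at most one group for each point of $I_i$. These groups may consist of outliers.

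\begin{lemma}\label{lem-key}
Suppose $L\ge2^{13\rho}$. For every $i$, there are a set $G_i\subseteq N_i$ with $w_i(G_i)\ge|I|$ and an injection $f_i:G_i\to I_i$ with $\dist(v,f_i(v))\le8r_i$ for all $v\in G_i$.
\end{lemma}
\begin{proof}
For $i\le i_0$, take $G_i=I$ and the identity map. Suppose the lemma holds at level $i-1$.

\textbf{The merging step.} Write $w=w_{i-1}$. Consider the anchors of $G_{i-1}$ in any ball of radius $r_i$. Their images under $f_{i-1}$ are $(r_i/512)$-separated and have diameter at most $2(r_i+8r_{i-1})=9r_i/4$. Since $I$ is $\rho$-sparse,
\begin{equation}\label{for-few}
|G_{i-1}\cap\Ball(p,r_i)|\le4608^\rho\le L\qquad\text{for all }p\in X.
\end{equation}
Partition $G_{i-1}$ into the sets $Q_x=\{v\mid\pi(f_{i-1}(v))=x\}$, $x\in I_i$. Every member of $Q_x$ is within $8r_{i-1}+r_i/8=r_i/4$ of $x$. Hence $Q_x$ has diameter at most $r_i/2$, and $|Q_x|\le L$ by (\ref{for-few}).

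As the loop runs, we shrink the sets $Q_x$ so that they stay inside $A$, and we {\em mark} some of the selected anchors. We show that
\[
\Phi=\sum_{v\text{ marked}}w_i(v)+\sum_{x\in I_i}w(Q_x)
\]
never decreases. Suppose the loop selects $v$ with core $T$. Let $U=\Ball(v,r_i)\cap\bigcup_xQ_x$, so $|U|\le L$ by (\ref{for-few}). If $U=\emptyset$, we change nothing. Otherwise there are two cases.

\textbf{Case (i): $T\cap U\ne\emptyset$.} Take $x$ such that $Q_x$ meets $T$. Since $T\subseteq\Ball(v,r_i/2)$ and $Q_x$ has diameter at most $r_i/2$, we have $Q_x\subseteq U$. The new group takes the $2L$ heaviest anchors of $A\cap\Ball(v,r_i)$, so $w_i(v)\ge w(U)=w(U\cup Q_x)$.

\textbf{Case (ii): $T\cap U=\emptyset$.} Take any $u\in U$, and let $Q_x$ be the set containing it. Then $Q_x\subseteq A\cap\Ball(u,r_i/2)$ and $|Q_x|\le L$, so the core of $u$ weighs at least $w(Q_x)$. The greedy choice gives $w(T)\ge w(Q_x)$. The set $T\cup U$ consists of at most $2L$ anchors of $A\cap\Ball(v,r_i)$, so $w_i(v)\ge w(T)+w(U)\ge w(U\cup Q_x)$.

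In both cases we mark $v$, set $f'(v)=x$, and delete the members of $U\cup Q_x$ from the sets of the partition. Then $\Phi$ does not decrease. Also $\dist(v,x)\le5r_i/4$, because $Q_x$ met $\Ball(v,r_i)$. The set $Q_x$ is now empty, so $x$ is never used again. When the loop ends, all the sets $Q_x$ are empty. Thus the marked anchors have total weight at least $|I|$, and $f'$ maps them injectively into $I_i$.

\textbf{The thinning step.} The images under $f'$ of the marked anchors in a ball of radius $6r_i$ are $(r_i/8)$-separated and have diameter at most $29r_i/2$. So such a ball contains at most $464^\rho\le L$ marked anchors.

Join each rejected marked anchor $v$ to every unmarked $u\in N_i$ with $\dist(u,v)\le6r_i$ and $w_i(u)\ge w_i(v)$. When $v$ was rejected, $\Ball(v,6r_i)$ contained $2L$ anchors of $N_i$ that are at least as heavy as $v$, and at most $L$ of them are marked. So $v$ has degree at least $L$, while every $u$ has degree at most $L$. By Hall's theorem, the rejected marked anchors can be matched to distinct neighbors. Replace each of them by its partner, which inherits its image under $f'$. The weight does not decrease, and each anchor is within $6r_i+5r_i/4\le8r_i$ of its image. This gives $G_i$ and $f_i$.
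\end{proof}

At the last level there is only one group, so Lemma~\ref{lem-key} gives $|Y|\ge|I|$.

\textbf{Time complexity.} Call two anchors of $N_{i-1}$ a {\em close pair} at level $i$ if their distance is at most $6r_i$. An anchor in no close pair keeps its group and does not affect the others, so it need not be touched. For each other anchor, we store its neighbors in a balanced search tree by weight and update the weight of its core under deletions. We keep the cores in a heap and represent the groups by pointers. Given its $m$ close pairs, a level then takes $O(m\log n)$ time. A close pair has distance in $(r_i/64,6r_i]$, so two points are close at no more than two levels. After sorting all pairs by distance, the whole run takes $O(n^2\log n)$ time. This completes the proof of Theorem~\ref{the-greedy}.

\begin{remark}
The growth exponent of the inliers can be preserved almost exactly. Given $\rho$ and $\delta\in(0,1]$, use $r_i=\kappa^i$ with $\kappa=288^{1/\delta}$, and $L=\lceil(72\kappa)^\rho\rceil$. Both lemmas hold for this $L$, with $72\kappa$ in place of $4608$. Note that $\beta=\log_\kappa(2L)\le(1+\delta)\rho$. For $D\ge s$, apply Lemma~\ref{lem-dim} with the least $i$ such that $2r_i\ge D$ and the largest $j$ such that $4r_j\le s$. Then $\kappa^{i-j}\le2\kappa^2D/s$. So $|Y|\ge|I|$, and every $s$-separated subset of $Y$ with diameter at most $D$ has at most $(2L)^4(D/s)^\beta\le2^{O(\rho/\delta)}(D/s)^{(1+\delta)\rho}$ points.
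\end{remark}

\section{A Randomized Implementation in Near-Optimal Time}
\label{sec-fast}

The only expensive part of Algorithm~\ref{alg-greedy} is finding and processing the close pairs. In this section we first discard the points that make this expensive, at the cost of $t$ inliers.

\begin{theorem}\label{the-fast}
Given $z$ and an integer $0\le t\le z$, with probability at least $1-1/n$ we can find a set $Y$ with $|Y|\ge n-z-t$ and $\dim(Y)\le45\rho_z$ in $2^{O(\rho_z)}\tilde O(n+\frac{z^2}{t+1})$ time. The algorithm is not given $\rho_z$.
\end{theorem}

Theorem~\ref{the-fast} follows from a filter, which we also use in Section~\ref{sec-coreset}.

\begin{lemma}\label{lem-filter}
There is a randomized filter that takes $\rho$, $z$ and $t$, and stops within $\tau=2^{O(\rho)}\tilde O(n+\frac{z^2}{t+1})$ steps. It either fails, or returns $X'\subseteq X$ and a data structure with which Algorithm~\ref{alg-greedy} runs on $X'$ in $O(\tau\log n)$ time for any $L$. For each $\rho$-sparse set $I$ with $|I|\ge n-z$, with probability at least $1/2$ the filter does not fail and $|I\setminus X'|\le t$.
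\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the-fast}]
For $j=13,14,\dots$, make $\lceil\log n\rceil$ trials. Each trial runs the filter with $\rho=j/13$, and then Algorithm~\ref{alg-greedy} on $X'$ with $L=2^j$. Stop as soon as $|Y|\ge n-z-t$. Let $I$ attain $\rho_z$. For $j=\lceil13\rho_z\rceil$, the set $I\cap X'$ is $\rho$-sparse, so by Lemma~\ref{lem-filter} and Theorem~\ref{the-greedy} each trial succeeds with probability at least $1/2$. With probability at least $1-1/n$ we stop at this $j$ or earlier. Then the time bound and (\ref{for-45}) hold.
\end{proof}

It remains to prove Lemma~\ref{lem-filter}. Fix $I$ as in its statement. Let $\Lambda=\lceil2^{28\rho}\rceil$, and let $M\ge4\Lambda$ be an integer, called the {\em capacity}. Like \citet{ding}, we choose centers at random among the uncovered points. We give up on a region once it has $M$ centers. A small cell of inliers is covered as soon as one of its points becomes a center, so it is lost only if many outliers are drawn before it. The next claim bounds this loss (see Appendix~\ref{app-race}).

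\begin{claim}\label{cla-race}
Items are drawn one by one from a pool, with probability proportional to their weights. After each draw, the drawn item and possibly some others leave the pool, and the process may stop at any time. Fix disjoint sets of items $K$ and $O$, where $O$ has weight $\zeta$, and an integer $j\ge2$. If $j$ items of $O$ are drawn before any item of $K$, let $W$ be the weight of $K$ in the pool just before the $j$-th of these draws. Otherwise let $W=0$. Then $\mathbb E[W]\le\zeta/(j-1)$.
\end{claim}

We always take $j=M-\Lambda$, which gives $\mathbb E[W]\le2\zeta/M$.

\subsection{Removing the Dependence on the Spread}

We first approximate the metric by a tree, within a polynomial factor. We adapt the empty-ring construction of \citet[Section 3.2]{hm} so that it tolerates outliers.

Let $p\in S\subseteq X$ and $R>0$. Divide $(R,2R]$ into $n$ equal intervals. One of them, say $(s,s+R/n]$, contains no distance from $p$ to a point of $S$, and it can be found in $O(|S|)$ time. Define $\mathtt{Cut}(S,p,R)=S\cap\Ball(p,s)$. Here $R\le s<2R$, and this set is at distance more than $R/n$ from the rest of $S$.

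\begin{algorithm}[h]
\caption{Recursive Splitting}\label{alg-split}
\textbf{Input:} A set $S$ (initially $X$), a capacity $M$, and a graph $\Gamma$ on $X$ (initially without edges).
\begin{enumerate}
\item If $|S|\le1$, return. For $p\in S$, let $R(p)$ be the least radius with $|S\cap\Ball(p,R(p))|>|S|/2$. Among $2\lceil\log n\rceil+5$ random points of $S$, let $p$ have the smallest value $R=R(p)$.
\item Join $p$ in $\Gamma$ to all other points of $S$. Let the pool be $\mathtt{Cut}(S,p,R)$. The rest of $S$ is one {\em piece}.
\item Repeat $M$ times or until the pool is empty: draw $q$ uniformly from the pool, and move $\mathtt{Cut}(\text{pool},q,R/4)$ out of the pool as a new piece. Then discard what is left in the pool.
\item Fail if a piece has more than $|S|/2$ points. Otherwise recurse on each piece.
\end{enumerate}
\end{algorithm}

Let $X_1$ be the set of points that Algorithm~\ref{alg-split} does not discard. Let $\mathtt u(x,y)$ be the least $\ell\geq 0$ such that $x$ and $y$ are connected in $\Gamma$ by edges of length at most $\ell$. This is an ultrametric, and Kruskal's algorithm computes its merge tree.

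\begin{lemma}\label{lem-split}
Algorithm~\ref{alg-split} fails with probability at most $1/32$. In expectation, it takes $\tilde O(\Lambda n+Mz)$ time and discards at most $2\Lambda z\log n/M$ points of $I$. If it does not fail, then $\Gamma$ has $O(n\log n)$ edges and
\begin{equation}\label{for-ultra}
\dist(x,y)/n\le\mathtt u(x,y)\le9n\,\dist(x,y)\qquad\text{for all }x,y\in X_1.
\end{equation}
\end{lemma}
\begin{proof}
By Step 4, the calls with $|S|\ge2$ occupy at most $\log n$ depths, and the sets of one depth are disjoint. This bounds the number of edges, and shows that there are at most $n^2$ such calls.

Consider one call, and let $R^*=\min_{p\in S}R(p)$. More than half of $S$ lies in a ball of radius $R^*$, and each of these points has $R(p)\le2R^*$. So $R\le2R^*$ except with probability $1/(32n^2)$. In that case, each piece of Step 3 lies in a ball of radius less than $R/2\le R^*$ centered in $S$, and has at most $|S|/2$ points. The piece of Step 2 always has fewer than $|S|/2$ points. A union bound gives the failure probability.

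The initial pool has diameter at most $4R$. Using a maximal $(R/8)$-separated subset, partition its points of $I$ into at most $128^\rho\le\Lambda$ cells of diameter at most $R/4$. A draw from a cell removes that whole cell from the pool, so at most $\Lambda$ draws belong to $I$. If part of a cell is discarded, then at least $M-\Lambda$ points of $S\setminus I$ were drawn, and no point of the cell was. By Claim~\ref{cla-race}, the call discards at most $2\Lambda|S\setminus I|/M$ points of $I$ in expectation.

A draw takes time linear in the size of the pool. While the pool has more than $2|S\setminus I|$ points, a draw belongs to $I$ with probability at least $1/2$, so the expected number of such draws is at most $2\Lambda$. Hence the call takes $O((\Lambda+\log n)|S|+M|S\setminus I|)$ expected time. Summing over all calls gives the bounds on the loss and the time.

The left inequality of (\ref{for-ultra}) is the triangle inequality along a path. For the right one, consider the call that puts $x$ and $y$ into different pieces. Then $\dist(x,y)>R/(4n)$, and one of the two points is within $2R$ of $p$. So both are within $2R+\dist(x,y)\le9n\,\dist(x,y)$ of $p$, which is joined to all other points of $S$.
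\end{proof}

\subsection{Nets with a Capacity}

Next we build a net of a set $P$ whose diameter is not much larger than the target radius $r$. We refine the net from the top down using neighbor lists, as in \citet{kl} and \citet{hm}. The difference is that a point is dropped if its neighborhood is full. Let $b=2^{11}$.

\begin{algorithm}[h]
\caption{Net Construction with a Capacity}\label{alg-net}
\textbf{Input:} A weighted set $P\subseteq X$, a radius $r$, an integer $J\ge1$ such that $P$ has diameter at most $b^Jr$, and a capacity $M$.
\begin{enumerate}
\item Let $R=b^Jr$. Take any point of $P$ as the only center, and put it in the list of every point.
\item Run $J$ rounds. In each round, the pool starts as the set of points not yet dropped. While it is non-empty, remove from it a point $q$ drawn with probability proportional to weight.
\begin{enumerate}
\item If the centers in the list of $q$ already have at least $M$ children in total, {\em drop} $q$.
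\item Otherwise, make $q$ a new center and a child of an old center $c$ with $\dist(q,c)\le R$. Scan $P\cap\Ball(c,2R)$. Add $q$ to the new list of each point within $R$ of $q$, and remove from the pool each point within $R/b$ of $q$.
\end{enumerate}
After the round, the new centers and lists replace the old ones, and $R$ becomes $R/b$.
\end{enumerate}
\end{algorithm}

For the analysis, suppose that some points of $P$ are called {\em regular}, and that all but at most one of them are within $r/4$ of $I$. Let $\zeta$ be the total weight of the other, {\em irregular}, points.

\begin{lemma}\label{lem-net}
Algorithm~\ref{alg-net} takes $\tilde O(JM|P|)$ time. At the end, every point that is not dropped is within $r$ of a center, and the list of every $p\in P$ consists of all centers within $br$ of $p$. The expected weight of the dropped regular points is at most $2\Lambda J\zeta/M$.
\end{lemma}
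\begin{proof}
At the start of each round, every point not yet dropped is within $R$ of a center, and the list of every $p\in P$ consists of the centers within $bR$ of $p$. A round preserves this, because $\Ball(q,R)\subseteq\Ball(c,2R)$ in Step 2(b).

Fix $p$, and let $q$ be the last new center whose scan visits $p$ in a round. Then $\dist(p,q)\le3R$. The parent of each earlier such center is within $2R$ of $p$, hence within $5R$ of $q$, and so it is in the list of $q$. Since $q$ was not dropped, $p$ is visited at most $M$ times. In particular, all lists have length at most $M$. The sets $P\cap\Ball(c,2R)$ are obtained by inverting the lists. So a round takes $\tilde O(M|P|)$ time.

To bound the loss in a round, let $R'=R/b\ge r$ and take a maximal $(R'/4)$-separated subset of $I$. Assign each regular point to a member of this subset within $R'/2$; the exceptional point, if any, is kept by itself. This partitions the regular points into cells of diameter at most $R'$. Since $I$ is $\rho$-sparse, a ball of radius $(b+1)R$ meets at most $(32b(b+2))^\rho+1\le\Lambda$ cells. A new center removes its whole cell from the pool, so each cell contains at most one new center.

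For a cell $K$, let $O_K$ be the set of irregular points within $(b+1)R$ of $K$. Suppose that a point of $K$ is dropped in this round. Then the first point $q$ drawn from $K$ is dropped. At that moment there are at least $M$ new centers within $(b+1)R$ of $q$, and at most $\Lambda$ of them are regular. So $M-\Lambda$ points of $O_K$ were drawn before any point of $K$. By Claim~\ref{cla-race}, the expected weight dropped from $K$ is at most $2/M$ times the weight of $O_K$. Each irregular point belongs to at most $\Lambda$ sets $O_K$. Hence the expected loss of the round is at most $2\Lambda\zeta/M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-filter}}

\textbf{Atoms and blocks.} Run Algorithm~\ref{alg-split}, with the capacity $M$ chosen below. At level $i$, let $r=r_i/256$. The {\em atoms} of this level are the classes of $X_1$ under the relation $\mathtt u\le r/(4n)$, and its {\em blocks} are the classes under $\mathtt u\le54nr_i$. By (\ref{for-ultra}), atoms have diameter at most $r/4$, and two points within distance $6r_i$ lie in the same block. Moreover, there are integers $h,J=O(\log n)$ such that every block of level $i$ lies in one atom of level $i+h$ and has diameter at most $b^Jr$.

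A block is {\em active} if it contains at least two atoms. Let $a_i$ be the number of atoms of level $i$. There are at least $a_{i+h}$ blocks at this level, so its active blocks contain at most $2(a_i-a_{i+h})$ atoms. The sum over all levels is at most $2hn$. These blocks and atoms can be listed in $\tilde O(n)$ time from the merge tree of $X_1$: the height of each merge lies between the two thresholds at no more than $h$ levels, and at one level such merges form the subtrees that join atoms into active blocks. We store each atom as an interval in the order of the leaves.

\textbf{The filter.} For every active block of every level, let $P$ contain one representative of each of its atoms. Run Algorithm~\ref{alg-net} twice with radius $r$:
\begin{enumerate}
\item on $P$, with unit weights and capacity $4\Lambda J$;
\item on the set $P_2$ dropped by the first run, with the sizes of the atoms as weights and capacity $M$.
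\end{enumerate}
After all blocks have been processed, obtain $X'$ from $X_1$ by deleting every atom whose representative was dropped twice.

\textbf{The loss and the time.} Condition on the outcome of Algorithm~\ref{alg-split}. Fix a largest atom in each active block $B$. Call a representative regular if its atom meets $I$ or is this largest atom. Let $\zeta_B$ be the total size of the other atoms of $B$; they consist of points outside $I$. If a point lies in such an atom at level $i$, then its atom at level $i+h$ is at least twice as large. This can happen at no more than $h\log n$ levels. Therefore
\[
\sum_B\zeta_B\le zh\log n,
\]
where the sum is over the active blocks of all levels.

By Lemma~\ref{lem-net}, the first runs take $\tilde O(\Lambda n)$ time in total, and $\mathbb E|P_2|\le2\zeta_B$ for block $B$. So the second runs take $\tilde O(Mz)$ expected time. The second run on $B$ deletes at most $2\Lambda J\zeta_B/M$ points of $I$ in expectation. Together with Lemma~\ref{lem-split}, the expected number of lost points of $I$ is at most $2\Lambda(1+Jh)z\log n/M$. We set
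\[
M=\Big\lceil16\Lambda(1+Jh)\Big(1+\frac z{t+1}\Big)\log n\Big\rceil .
\]
Then the expected loss is at most $(t+1)/8$, and the expected time is $\Lambda\cdot\tilde O(n+\frac{z^2}{t+1})$. The filter fails if it exceeds $8$ times this time bound. By Markov's inequality, the probability that it fails or loses more than $t$ points of $I$ is at most $\frac1{32}+\frac18+\frac18<\frac12$.

\textbf{Finding the close pairs.} This part holds whenever the filter does not fail, whether or not a set $I$ exists. Run Algorithm~\ref{alg-greedy} on $X'$, and keep the current anchors in a search tree in the order of the leaves. At level $i$, the anchors of $N_{i-1}$ are $4r$-separated. So each atom contains at most one of them, and we can find it in $O(\log n)$ time. Every close pair lies in an active block, so the levels without active blocks are skipped.

Assign each anchor of an active block to a center within $r$ of the representative of its atom. We use a center of the first run if this representative was not dropped there, and a center of the second run otherwise. The latter exists because the anchor belongs to $X'$. An anchor is within $5r/4$ of its center, so each center receives at most one anchor.

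Let $v,v'$ be a close pair, where $v$ is assigned in a run no later than that of $v'$. The representative of the atom of $v'$ took part in this run. Its distance to the center of $v$ is at most $r/4+6r_i+5r/4\le br$, so this center is in its list. Hence one scan of the lists finds all close pairs. The lists of all levels have total length at most $\tau$, so Algorithm~\ref{alg-greedy} takes $O(\tau\log n)$ time. \qed

\section{Coresets for $k$-Center Clustering with Outliers}
\label{sec-coreset}

We now return to the setting of \citet{ding}.

\begin{assumption}\label{ass}
$\dim(X_\opt)\le\rho$. The points of $X\setminus X_\opt$ are arbitrary.
\end{assumption}

\begin{theorem}\label{the-coreset}
Let $\mu\in(0,1)$ and let $0\le t\le z$ be an integer. Under Assumption~\ref{ass}, each of the following can be computed in $2^{O(\rho)}\tilde O(n+\frac{z^2}{t+1})$ time with probability at least $1-1/n$:
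\begin{enumerate}
\item[(i)] if $\rho$ is given, a $\mu$-coreset of size $z+t+k\cdot O(1/\mu)^\rho$;
\item[(ii)] if $\rho$ is given, at most $k$ centers that cover all but $z+t$ points within radius $O(r_\opt)$;
\item[(iii)] if $\rho$ is not given, a $\mu$-coreset of size $3z+t+k\cdot O(1/\mu)^\rho$.
\end{enumerate}
\end{theorem}

In (i) and (iii), the parameter $t$ affects only the size and the time; the coreset is for exactly $z$ outliers. We assume $n>k+z$, so that $r_\opt>0$, since otherwise the theorem is trivial.

Given $X'\subseteq X$, run Algorithm~\ref{alg-greedy} on $X'$ with $L=n$. Nothing is discarded, so the groups of each level partition $X'$. Let $E_j$ consist of $N_j$ with the weights $w_j$, together with $X\setminus X'$ with unit weights. It arises from $X$ by moving each point by at most $2r_j$, which changes each $\phi(X,F)$ by at most $2r_j$. As in \citet{ding}, it follows that $E_j$ is a $\mu$-coreset whenever $2r_j\le\mu r_\opt$.

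\begin{lemma}\label{lem-topk}
There is a level $i$ with $r_i<1024\,r_\opt$ whose $k$ heaviest groups contain at least $|X'\cap X_\opt|$ points.
\end{lemma}
\begin{proof}
Take the least $i$ with $r_i\ge16r_\opt$. All values $L\ge n$ give the same run, so Lemma~\ref{lem-key} applies to $I=X'\cap X_\opt$. The set $I_i$ is $2r_\opt$-separated, so it has at most one point in each optimal cluster. Hence $|G_i|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-coreset}]
The size of $E_j$ and the weight of the $k$ heaviest groups change only at levels with close pairs, and we can maintain both during the run.

\textbf{(i)} Let $m=z+t+k(1024/\mu)^\rho$. If $n\le m$, output $X$. Otherwise run the filter $\lceil\log n\rceil$ times. Among all trials and levels with $|E_j|\le m$, output a set $E_j$ with the smallest $j$. With probability at least $1-1/n$, some trial has $|X_\opt\setminus X'|\le t$. In this trial, consider the level $j'$ with $\mu r_\opt/128<r_{j'}\le\mu r_\opt/2$. Each optimal cluster has diameter at most $2r_\opt$, so by Claim~\ref{cla-pack} it contains at most $(1024/\mu)^\rho$ points of $N_{j'}$. Thus
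\[
|E_{j'}|\le|X\setminus X_\opt|+|X_\opt\setminus X'|+|N_{j'}\cap X_\opt|\le m .
\]
So $j\le j'$, and the output is a $\mu$-coreset.

\textbf{(ii)} If $n-z-t\le k$, any $k$ points suffice. Otherwise, among the same trials, take the smallest level $i$ whose $k$ heaviest groups contain at least $n-z-t$ points, and output their anchors. By Lemma~\ref{lem-topk}, the radius is at most $2r_i<2048\,r_\opt$.

\textbf{(iii)} Take the set $X'$ of the successful trial in the proof of Theorem~\ref{the-fast}. Then $|X\setminus X'|\le z+t$, and the time bound holds because $\rho_z\le\rho$. If $|X'|\le k+z$, output $X$. Otherwise, let $i$ be the smallest level whose $k$ heaviest groups contain at least $|X'|-z$ points. By Lemma~\ref{lem-topk}, $r_i<1024\,r_\opt$. Let $j$ be the largest level with $r_j\le\mu r_i/2048$. Then $2r_j\le\mu r_\opt$, so $E_j$ is a $\mu$-coreset.

At most $z$ anchors of $N_j$ lie outside these $k$ groups, and at most $z$ lie outside $X_\opt$. The others form an $r_j$-separated subset of $X_\opt$ that is covered by $k$ sets of diameter at most $4r_i$. Since $r_j>\mu r_i/2^{17}$, there are at most $k(2^{21}/\mu)^\rho$ of them. Adding $|X\setminus X'|$ gives the size bound.
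\end{proof}

\section{A Matching Lower Bound}
\label{sec-lower}

Finding one hidden close pair among $z$ points takes $\Omega(z^2)$ queries. This construction appears in \citet{indyk}, and \citet{gr} used it for clustering with exactly $z$ outliers. We place $t+1$ similar instances along a line.

\begin{theorem}\label{the-lower}
For every $\alpha\ge1$ there is a constant $C$ such that the following holds whenever $\min\{z,n-z\}\ge C(t+1)$. Suppose a randomized algorithm solves one of these tasks with probability at least $2/3$:
\begin{enumerate}
\item[(a)] given a metric with $\rho_z\le2$, find $Y$ with $|Y|\ge n-z-t$ and $\dim(Y)\le\alpha\rho_z$;
\item[(b)] given an instance with $k=t+2$ and $\dim(X_\opt)\le2$, find $k$ centers that cover all but $z+t$ points within radius $\alpha r_\opt$.
\end{enumerate}
Then on some input it makes at least $\frac{z^2}{C(t+1)}$ distance queries in expectation.
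\end{theorem}
\begin{proof}
Let $g=t+1$, $A=\lceil64^\alpha\rceil$, $m=2A+4$ and $C=48m^2$. Divide $z+gm$ points as evenly as possible into sites $S_1,\dots,S_g$, and let $S_0$ contain the remaining points. Let $V_0=S_0$. For each $a\ge1$, independently choose a uniformly random $m$-subset $V_a\subseteq S_a$. Points of different sites $S_a$ and $S_{a'}$ are at distance $|a-a'|$. The points of $V_a$ are equally spaced on a segment of length $1/(2\alpha)$, and all other distances inside a site are $1$. This is a metric.

The set $I=\bigcup_aV_a$ has $n-z$ points, and $\dim(I)\le2$. Indeed, a subset of a line has dimension at most $2$. A ball of $I$ with radius less than $1$ lies in one segment. For a larger ball, we cover its sites as points of a line, since a ball of radius at least $1/2$ centered in $I$ contains every $V_a$ that it meets. For $k=g+1$ we have $r_\opt\le1/(2\alpha)$. A ball of radius less than $1$ is a single point or lies in one $V_a$, so $X_\opt=I$.

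Call a site $S_a$ with $a\ge1$ {\em exposed} once a pair inside $V_a$ has been queried. We extend the algorithm by at most $4z$ queries, so that at least $g/2$ sites are exposed whenever it succeeds.

In task (a), Claim~\ref{cla-pack} shows that a correct $Y$ contains at most $A$ points of each $S_a\setminus V_a$. So it contains at least $g(m-A-1)$ points of $V_1\cup\dots\cup V_g$. If $g'$ of these sets have two or more points in $Y$, then $g'm+g\ge g(m-A-1)$, which gives $g'\ge g/2$. We query all pairs of $Y\cap S_a$ for each $a\ge1$ with $|Y\cap S_a|\le m+A$.

In task (b), suppose $g'$ of the sets $V_1,\dots,V_g$ contain a center. Since $\alpha r_\opt<1$, a correct solution has $g'm+k\ge gm-t$, which again gives $g'\ge g/2$. We query each center outside $S_0$ against its whole site. In both tasks, the expected number of exposed sites is at least $g/3$.

Now fix $a\ge1$, the random bits of the algorithm, and all the sets $V_{a'}$ with $a'\ne a$. Let $e_1,\dots,e_N$ be the distinct pairs that the extended algorithm queries inside $S_a$ if all these queries are answered by $1$. Each $e_l$ lies inside $V_a$ with probability at most $p=(mg/z)^2$. So $S_a$ is exposed with probability at most $\min\{1,Np\}$, while the expected number of queries inside $S_a$ is at least
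\[
\sum_{l=1}^N\max\{0,1-(l-1)p\}\ \ge\ \frac{\min\{1,Np\}}{2p}.
\]
Average over the fixed choices and sum over $a$. The extended algorithm makes at least $g/(6p)=z^2/(6m^2g)$ queries in expectation. Since $z\ge48m^2g$, the $4z$ added queries are at most half of this number.
\end{proof}

Writing $Y$ takes at least $n-z-t$ steps, so in this range task (a) needs $\Omega(n+\frac{z^2}{t+1})$ time. For constant $\rho_z$, Theorem~\ref{the-fast} is therefore optimal up to logarithmic factors.

\section{Future Work}

Our results are theoretical. The constants are large, and we have not tested the algorithms on data. It would be useful to know the best approximation ratio for $\rho_z$ that can be achieved in polynomial time. We also do not know whether the time bound of Theorem~\ref{the-fast} can be attained deterministically, or whether the radius in Theorem~\ref{the-coreset}(ii) can be reduced to $(2+\mu)r_\opt$ with the same dependence on $n$, $z$ and $t$.

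\appendix
\section{Proof of Claim~\ref{cla-pack}}\label{app-pack}
A non-empty subset of $I$ with diameter at most $D$ lies in a ball of radius $D$ centered in $I$. Apply the doubling property $j=\lceil\log(2D/s)\rceil$ times. This covers the subset by $2^{\rho j}\le(4D/s)^\rho$ balls of radius at most $s/2$. Each of them contains at most one point of an $s$-separated set.

\section{Proof of Claim~\ref{cla-race}}\label{app-race}
The claim is trivial for $\zeta=0$, so let $\zeta>0$ and $a>0$. If $W\ge a$, then each of the first $j$ draws from $K\cup O$ belongs to $O$ and is made while $K$ has weight at least $a$ in the pool. Condition on any history in which $K$ has weight at least $a$, and on the next draw belonging to $K\cup O$. This draw belongs to $O$ with probability at most $\zeta/(\zeta+a)$. Hence $\mathtt{Prob}(W\ge a)\le(1+a/\zeta)^{-j}$, and
\[
\mathbb E[W]\le\int_0^\infty(1+a/\zeta)^{-j}\,da=\frac{\zeta}{j-1}.
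\]

\end{document}
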